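# A short correctness proof for join tree propagation with conditional probability tables

Claude

*Autonomous unpublished manuscript*

**Abstract** The join tree (JT) architecture of Butz, Yao and Hua describes each message by a list of labels of conditional probability tables (CPTs). Its correctness theorem says that the labelled conditionals multiply to the Shafer-Shenoy message. We give a short, self-contained proof for every Bayesian network (BN) with finite domains and every JT for it. The labels created by eliminating a variable are read off a telescoping product, and the JT is handled by deleting a leaf. No conditional independence statement, graph separation test or arc reversal is used. Zero probabilities are allowed. In that case the identity holds everywhere for a suitable choice of the undefined rows of the conditionals, and on configurations of positive probability for any choice.

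**Keywords** Bayesian networks · Join trees · Probabilistic inference · Variable elimination

## 1 Introduction

A *Bayesian network* (BN) (Pearl 1988) represents a *joint probability distribution* (JPD) as a product of *conditional probability tables* (CPTs), one for each variable. Its marginals can be computed by passing messages in a *join tree* (JT). In the *Shafer-Shenoy* (SS) architecture (Shafer and Shenoy 1990), a message is a nonnegative function that comes with no probabilistic interpretation.

Butz et al. (2009) supplied one. Their architecture works only with labels such as $p(v|P)$, and their correctness theorem (Theorem 2 of that paper) states that the conditionals named by the labels multiply to the SS message. Their proof first establishes two families of conditional independencies, using the local Markov property, moralization, Markov blankets and the decomposition axiom. It then applies these independencies in an induction that rewrites a product of CPTs one child at a time.

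Earlier work offers other routes. Shachter (1985, 1986) removes a variable by reversing its outgoing arcs in turn, and Madsen (2004) computes JT messages in this way. That route passes through an intermediate network for each child. One must update the CPT of the departing variable by Bayes' rule, exclude a directed cycle, and follow the changing parent sets. Jiroušek (2000, Theorems 3 and 4) eliminates a variable by marginalizing partial compositions of distributions. Closest to our argument is Lemma 2 of Tian and Pearl (2002), which expresses the factors of a BN with hidden variables through ratios of consecutive partial sums. It finds the arguments of these ratios by an induction involving a decomposition of the graph into c-components.

Here we show that the ratios alone are enough. When one variable is eliminated, the variables written in the $j$th partial sum are exactly those of the $j$th label produced by the architecture. So there is no independence to verify, no intermediate network and no graph decomposition. The ratio device is borrowed from Tian and Pearl, the resulting tables are those of arc reversal wherever the denominators are positive, and leaf deletion is the standard argument of Shafer and Shenoy. Our contribution is the short proof obtained by combining these ideas. It relies on no cited result, and it covers the zero probabilities at which the divisions in the original proof are undefined.

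Section 2 fixes notation and Section 3 recalls the architecture. The proof is in Section 4. Section 5 derives the consequences for local BNs and for evidence, and Section 6 concludes.

## 2 Definitions

Let $U$ be a finite set of variables, each with a finite nonempty domain $dom(v)$. We write $XY$ for $X\cup Y$ and identify $v$ with $\{v\}$. The symbol $\sum_X$ denotes summation over the configurations of $X$. Identities between functions are pointwise, and an empty product is $1$. The *unity-potential* $1(X)$ is the constant function $1$ on the configurations of $X$.

**Definition 1** Let $v\notin P$. A *CPT for $v$ given $P$* is a nonnegative function $q$ of the variables $vP$ with $\sum_v q=1$. Its *head* is $v$, its *parent-set* is $P$, and its *family* is $vP$. It *involves* the variables of its family. Its *label* is the formal expression $p(v|P)$, which records only the head and the parent-set.

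**Definition 2** A *BN* on $U$ with *ancestral numbering* $\prec$ consists of a linear order $\prec$ on $U$ and one CPT for each $v\in U$, whose parents lie in $U$ and precede $v$. Its *JPD* $p(U)$ is the product of its CPTs, and $p(X)=\sum_{U-X}p(U)$ for $X\subseteq U$.

This is the usual notion of a BN, with a topological order of its directed acyclic graph fixed. Summing out the variables from last to first shows that $p(U)$ sums to one.

**Definition 3** A CPT $q$ for $v$ given $P$ is a *version* of the conditional $p(v|P)$ if $p(vP)=q\cdot p(P)$.

A version equals $p(vP)/p(P)$ wherever $p(P)>0$. In particular, it is unique when the JPD is strictly positive.

**Definition 4** A *JT* for a BN is a tree whose nodes are subsets of $U$, such that the nodes containing any given variable form a subtree. Each CPT of the BN is assigned to one node containing its family.

Consequently, if $L$ is a leaf with neighbour $K$, then a variable of $L-K$ lies in no node other than $L$.

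**Definition 5** Let $\phi_N$ be the product of $1(N)$ and the CPTs assigned to node $N$. The *SS message* from $N$ to a neighbour $M$ is defined recursively by

$$\phi_{N\to M}=\sum_{N-M}\phi_N\prod_{K}\phi_{K\to N},$$

where $K$ ranges over the neighbours of $N$ other than $M$.

## 3 Modeling inference not involving evidence

We restate the architecture of Butz et al. (2009). Its basic operation combines their algorithms *FindRelevantCPTs* and *MaintainCPTLabels*.

**Definition 6** To *eliminate* a variable $x$ from a set of labels, list the labels involving $x$ in the order $\prec$ of their heads,

$$p(x|P_0),\ p(v_1|P_1),\ \ldots,\ p(v_k|P_k),$$

and let $F_0,\ldots,F_k$ be their families. The *elder-set* of $v_j$ is $E_j=(F_0\cdots F_{j-1})-x$. Replace these $k+1$ labels by the $k$ labels $p(v_j\,|\,(E_jP_j)-x)$, $j=1,\ldots,k$.

Equivalently, the $j$th new label has head $v_j$ and family

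$$G_j=(F_0\cdots F_j)-x. \tag{1}$$

For each ordered pair $N,M$ of neighbouring nodes, there is one storage register per variable of $N\cap M$. The registers from $N$ to $M$ are filled as follows.

1. Node $N$ waits for its neighbours other than $M$. It gathers the CPT labels they send and the labels of its assigned CPTs.
2. It eliminates the variables of $N-M$ from this set, one at a time and in any order. This is the algorithm *IdentifyCPTMessages* (ICM).
3. It puts each remaining label in the register of its head. If the register of a variable $v$ is left empty, it receives $1(v)$.

We call this process *well defined* if every elimination finds a list of the form required in Definition 6, and the remaining labels have distinct heads and families inside $N\cap M$. This will be part of what we prove.

*Example 1* Consider a BN with labels $p(x)$, $p(u|x)$, $p(w|u)$, $p(v|x,w)$, where $x\prec u\prec w\prec v$. Eliminating $x$ gives $G_1=\{u\}$ and $G_2=\{u,w,v\}$. The new labels are $p(u)$ and $p(v|u,w)$, and $p(w|u)$ is untouched.

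## 4 Correctness

We begin with the familiar fact that the tables of a BN are conditionals of its JPD.

**Lemma 1** *In a BN with JPD $p(U)$, the CPT $q$ for $v$ given $P$ is a version of $p(v|P)$.*

*Proof* Let $A$ be the set of variables preceding $v$. Sum out the variables following $v$, from last to first. Each sum removes one CPT, so $p(vA)=q\cdot g$, where $g$ is a function of $A$. Summing over $v$ gives $g=p(A)$. Summing $p(vA)=q\cdot p(A)$ over $A-P$ gives $p(vP)=q\cdot p(P)$. □

The next lemma carries out Definition 6 on the tables themselves.

**Lemma 2** *Let $q_0,\ldots,q_k$ be all the CPTs of a BN that involve $x$, with heads $x\prec v_1\prec\cdots\prec v_k$ and families $F_0,\ldots,F_k$. There are CPTs $r_1,\ldots,r_k$, where $r_j$ has head $v_j$ and family $G_j$ as in (1), such that*

$$\sum_x q_0q_1\cdots q_k=r_1\cdots r_k. \tag{2}$$

*Replacing $q_0,\ldots,q_k$ by $r_1,\ldots,r_k$ gives a BN on $U-x$ with the same numbering and with JPD $p(U-x)$.*

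*Proof* For $0\le j\le k$, put

$$s_j=\sum_x q_0q_1\cdots q_j .$$

This is a function of $G_j$, and $s_0=1$. Let $j\ge1$. Every variable of $F_0\cdots F_{j-1}P_j$ precedes $v_j$. Hence $v_j$ is the last variable of $G_j$, and it enters $s_j$ only through $q_j$. Therefore

$$\sum_{v_j}s_j=s_{j-1}. \tag{3}$$

Set $r_j=s_j/s_{j-1}$ where $s_{j-1}>0$, and $r_j=1/|dom(v_j)|$ elsewhere. By (3), $r_j$ is a CPT for $v_j$, and $s_j$ vanishes wherever $s_{j-1}$ does. Thus $s_j=s_{j-1}r_j$ everywhere, and so $s_k=r_1\cdots r_k$, which is (2).

After the replacement, each variable of $U-x$ has one CPT, and its parents precede it. The untouched CPTs do not involve $x$, so by (2) the new product is $\sum_x p(U)$. □

We can now prove the correctness theorem.

**Theorem 1** (Butz et al. 2009, Theorem 2) *Take any BN, any JT for it, and any elimination orders in ICM. For all neighbouring nodes $N$ and $M$, the filling of the registers from $N$ to $M$ is well defined. Each label $p(v|P)$ in these registers can be replaced by a version of $p(v|P)$ so that the product of the registers is the SS message $\phi_{N\to M}$.*

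*Proof* We use induction on the number of JT nodes. Among the nodes on $N$'s side of the edge joining $N$ and $M$, let $L$ be one farthest from $M$. Then $L$ is a leaf. Let $K$ be its neighbour.

Follow the run of ICM from $L$ to $K$, applying Lemma 2 at each elimination and keeping the new CPTs at $L$. The lemma matches each step of ICM: a variable $x\in L-K$ lies in no other node, so every CPT of the current BN that involves $x$ is at $L$. By (1), the new families stay inside $L$. Let $R$ be the set of CPTs at $L$ when the run ends. Then:

(a) The labels of $R$ are those returned by ICM. They have distinct heads and families inside $L\cap K$.

(b) The product of $R$ is $\sum_{L-K}\phi_L=\phi_{L\to K}$, since by (2) each step sums one variable out of the product of the CPTs at $L$.

(c) Together with the CPTs at the other nodes, $R$ forms a BN on $U'=U-(L-K)$ with JPD $p(U')$.

Suppose $L=N$, as must happen when there are two nodes. Then $K=M$. By (c) and Lemma 1, the members of $R$ are versions of the conditionals named by their labels. Unity-potentials do not change a product, so (a) and (b) give the claim.

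Otherwise, delete $L$ and assign $R$ to $K$. By (a), this gives a smaller JT for the BN in (c). Both architectures treat what $K$ receives from $L$ just as they treat what is assigned to $K$. By (a) and (b), therefore, the labels and SS messages passed between the remaining nodes are unchanged. The induction hypothesis gives the claim, because a version of a conditional of $p(U')$ is a version of the same conditional of $p(U)$. □

*Example 2* In Example 1, the partial sums are $s_1=\sum_x p(x)p(u|x)$ and $s_2=\sum_x p(x)p(u|x)p(v|x,w)$. Suppose that all entries are positive. Lemma 2 says that $s_1$, $p(w|u)$ and $s_2/s_1$ form a BN for $p(u,w,v)$. Lemma 1 then identifies $s_1$ as $p(u)$ and $s_2/s_1$ as $p(v|u,w)$.

The proof of the theorem is complete. The remainder of this section concerns only the choice of versions, which matters when some probabilities vanish.

**Corollary 1** *With arbitrary versions in the registers, the identity of Theorem 1 holds at every configuration of $N\cap M$ of positive probability. If the JPD is strictly positive, it holds everywhere.*

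*Proof* Each parent-set $P$ in the registers lies in $N\cap M$. At such a configuration $p(P)>0$, so all versions agree. □

*Example 3* The restriction in Corollary 1 is necessary. Take binary variables with labels $p(a)$, $p(b|a)$, $p(c|a,b)$, and let $p(a=1)=0$. Use the JT with nodes $ab$ and $abc$, assigning only the CPT of $b$ to $ab$. The SS message from $ab$ is that CPT. Changing its row for $a=1$ gives another version of $p(b|a)$, which differs from the message.

Nevertheless, the undefined rows can be filled once and for all, so that each label denotes a single table. We use the standard device of taking limits of conditionals of positive distributions, as in Kreps and Wilson (1982).

**Corollary 2** *For each BN one can fix a version of every conditional $p(v|P)$, agreeing with the given CPTs on their own labels, so that the identity of Theorem 1 holds everywhere with these versions, for all JTs, ancestral numberings and elimination orders.*

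*Proof* For $0<\varepsilon<1$, replace the CPT $q$ of each variable $v$ by $(1-\varepsilon)q+\varepsilon/|dom(v)|$. The resulting JPD $p_\varepsilon$ is strictly positive. Each entry of $p_\varepsilon(v|P)$ is a bounded rational function of $\varepsilon$, so it has a limit as $\varepsilon\to0$. The limiting table is a CPT, and it is a version of $p(v|P)$ because $p_\varepsilon(vP)=p_\varepsilon(v|P)\,p_\varepsilon(P)$. By Lemma 1, it is the given CPT when $p(v|P)$ is a label of the BN. The labels in the registers do not depend on $\varepsilon$, and the SS messages are polynomials in $\varepsilon$. Apply Theorem 1 to $p_\varepsilon$ and let $\varepsilon\to0$. □

## 5 Local BNs and inference involving evidence

The same leaf deletion gives Corollary 1 and Lemma 5 of Butz et al. (2009), which describe what a node holds after propagation.

**Corollary 3** *At any JT node $N$, take the labels assigned to $N$ and the CPT labels received from all its neighbours, and replace them by arbitrary versions. The result is a BN on $N$ with JPD $p(N)$.*

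*Proof* Delete leaves other than $N$, as in the proof of Theorem 1, until only $N$ remains. By (a), (c) and Lemma 1, the claim holds for the versions constructed there. Any other versions also form a BN on $N$, and their product agrees with $p(N)$ wherever $p(N)>0$. Both functions are nonnegative and sum to one, so they agree everywhere. □

Given evidence $E=e$, the architecture adds $E$ to every node, propagates labels as before, and then substitutes $e$ for $E$. Its correctness in this setting is Theorem 3 of Butz et al. (2009).

**Corollary 4** *After this procedure, the product of the tables at the node obtained from $N$ is $p(N-E,\,E=e)$.*

*Proof* Adding $E$ to every node gives another JT for the BN. By Corollary 3, the product at $NE$ is $p(NE)$. Now set $E=e$. □

Butz et al. also compare the graph of the local BN in Corollary 3 with the original graph, in their Theorems 4 and 5. These statements play no part in the correctness theorem, and we do not reprove them. Their Theorem 5 asserts that the local graph at $N$ retains every independence of the original graph that lies within $N$ and has a nonempty conditioning set. The next example shows that this fails as stated.

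*Example 4* Take the BN with labels $p(a)$, $p(d)$, $p(x)$, $p(b|a,x)$, $p(c|d,x)$, $p(f|a,b,c,d)$, numbered in this order. Use the JT with nodes $abcdx$ and $abcdf$. Assign the CPTs of $x,b,c$ to the first node and the rest to the second. In the original graph, $a$ and $c$ are independent given $d$, since $a$ is isolated in the moral graph of the ancestral set $\{a,c,d,x\}$. Eliminating $x$ sends the labels $p(b|a)$ and $p(c|a,b,d)$ to $abcdf$. The local graph there has an edge from $a$ to $c$, so it does not encode this independence.

## 6 Conclusion

The elder-set rule of Butz et al. (2009) lists the variables of the partial sums $s_j$, and the tables it names are the ratios $s_j/s_{j-1}$. These ratios multiply to the required sum by cancellation. They are conditionals of the JPD because they belong to a BN for one of its marginals. Deleting leaves carries both facts through the JT, which proves the correctness theorem and yields the local BNs and the treatment of evidence.
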